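# Necessary and Sufficient Conditions for Stationarity and Quadratic Growth in Age-Structured Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the finite-horizon problem of Feichtinger, Tragler and Veliov for an age-structured system with nonlocal dynamics and with distributed, boundary and initial controls. The control sets are compact and need not be convex, there are no state constraints, and competing trajectories are taken from bounded sets. We express the increment of the cost through a family of one-dimensional problems, up to an error quadratic in the $L_1$-size of the variation. Each problem is posed on a *wedge*, formed by a cohort line and the period or age line through its starting point. Under hypotheses weaker than those of the maximum principle of these authors, optimality in almost every wedge problem is equivalent to stationarity in the Ekeland metric, with a remainder of sharp order $3/2$. For twice continuously differentiable data and semialgebraic control sets, quadratic growth in $L_2$ under $L_1$-small variations is equivalent to quadratic growth in the wedge problems together with a second-order inequality, with the same constant. Strict minimization of the Hamiltonians cannot replace the wedge condition.

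**Keywords:** age-structured systems, Pontryagin's maximum principle, variational maximum principle, second-order conditions, quadratic growth.

**AMS subject classification:** 49K20, 49J52, 92D25.

## 1 Introduction

Maximum principles are a basic tool in the control of populations, epidemics and vintage capital. A general one was proved by Brokate [7]. Feichtinger, Tragler and Veliov [10, Theorem 2] included age-dependent nonlocal terms and side controls. In their theorem the distributed control minimizes a Hamiltonian, while the boundary and initial controls, which range over convex sets, satisfy variational inequalities. Later work gives first-order conditions for infinite horizons [15], mixed constraints [13], state constraints [5] and age–space models [17]. The sufficient conditions of Arrow type in [11] rest on convexity assumptions.

For ordinary differential equations [6, 12] and for semilinear elliptic and parabolic equations [3, 4], the maximum principle has been developed into a characterization of quadratic growth. One asks for quadratic growth of the Hamiltonian and positivity of the second variation. For age-structured systems this criterion is false. Write $\mathcal D=\partial/\partial t+\partial/\partial a$ and consider, for $t,a\in[0,1]$ and $u(t,a),v(t)\in[0,1]$, the problem

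$$\min\int_0^1\!\!\int_0^1(u^2+v^2-\beta y^2u^2)\,da\,dt,\qquad \mathcal Dy=0,\quad y(0,a)=0,\quad y(t,0)=v(t)\int_0^1u(t,a)\,da. \tag{1}$$

At the zero control the Hamiltonians are $u^2$ and $v^2$, and the second variation is coercive. Nevertheless, zero is not an $L_1$-local minimizer if $\beta>3$ (Section 8). To lower the cost one changes three things at once: $v$ on a short time interval, $u$ at all ages during that interval, and $u$ along the cohorts born in it.

We determine the correct criterion for the general problem of [10]:

$$\text{minimize }\ J=\int_0^\omega l(a,y(T,a))\,da+\int_0^T\!\!\int_0^\omega L(t,a,y(t,a),p(t,a),q(t),u(t,a),v(t),w(a))\,da\,dt \tag{2}$$

subject to

$$\mathcal Dy(t,a)=f(t,a,y(t,a),p(t,a),q(t),u(t,a)), \tag{3}$$

$$p(t,a)=\int_0^\omega g(t,a,a',y(t,a'),u(t,a'))\,da', \tag{4}$$

$$q(t)=\int_0^\omega h(t,a,y(t,a),p(t,a),q(t),u(t,a))\,da, \tag{5}$$

$$y(0,a)=y^0(a,w(a)),\qquad y(t,0)=\varphi(t,q(t),v(t)), \tag{6}$$

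and $u(t,a)\in U$, $v(t)\in V$, $w(a)\in W$. The states $y,p,q$ are vector-valued. Comparisons are made within arbitrary bounded sets of trajectories. There are three results.

* Theorem 1 reduces the increment of $J$ to one-dimensional *wedge problems*, with an error quadratic in the $L_1$-size of the variation. The amplitude of the variation need not be small.
* Theorem 2 shows that optimality in the wedge problems is equivalent to stationarity in the Ekeland metric. It needs neither convexity nor differentiability in the controls. It contains [10, Theorem 2], and no stronger condition follows from stationarity.
* Theorem 3 characterizes quadratic growth, including its constant, for $C^2$ data and semialgebraic control sets. Its sufficiency part holds for all compact control sets.

The idea of replacing pointwise minimization by control problems along characteristics is known as the *variational maximum principle* for semilinear hyperbolic systems. It is due to Srochko and others [16], and for side controls to Arguchintsev [1] and Arguchintsev and Poplevko [2]. The necessity part of Theorem 2 is a condition of this kind, in which the nonlocal terms tie a characteristic to a time slice. Our main contribution lies in the remainder estimate, the converse implication and the characterization of growth, for which we know of no counterpart in the literature on age-structured systems. The splitting of a variation into small and large parts in Section 7 comes from [12, 6, 3]. The curvature term there is a second subderivative, as in [14, 8].

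Section 2 states the suppositions and Section 3 gives stability estimates. The results are formulated in Section 4 and proved in Sections 5–7. Section 8 contains examples.

## 2 Problem Statement and Suppositions

Let $D=[0,T]\times[0,\omega]$ and $\pi=(p,q)$. We call $l,L,f,g,h,y^0,\varphi$ the *data*.

**Supposition A.** The sets $U,V,W$ are compact subsets of Euclidean spaces. The data are measurable in $(t,a,a')$, continuous in the other variables, and differentiable in $(y,p,q)$. On bounded sets of states, and uniformly in the remaining variables, the data and these derivatives are bounded and the derivatives are Lipschitz in $(y,p,q)$. The component $h_i$ does not depend on $q_j$ for $j\ge i$.

This follows from the standing suppositions of [10], after a change of the data on a null set. For Theorem 3 we need more.

**Supposition B.** In addition, the data are defined and of class $C^2$ in $(y,p,q,u,v,w)$ on the whole space. The data and their derivatives up to order two are bounded on bounded sets, uniformly in $(t,a,a')$.

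A *control* is a measurable triple $z=(u,v,w)$ with values in $U,V,W$. We also view it as one function on the disjoint union $X=D\sqcup[0,T]\sqcup[0,\omega]$, with $z(x)\in Z_x$, where $Z_x$ is $U$, $V$ or $W$. As in [10], a *trajectory* is a bounded measurable solution of (3)–(6), with $y$ absolutely continuous along almost every characteristic. We use Borel representatives, and statements about lines refer to almost every line.

Let $\mathcal Z_R$ be the set of controls having a trajectory with $\|y\|_\infty\le R$. We fix a control $\hat z$ with trajectory $(\hat y,\hat p,\hat q)$, not assumed optimal, and always take $R\ge\|\hat y\|_\infty$.

**Distances.** We treat two cases together.

* In the *discrete case*, A holds and $\varrho$ is the discrete metric on the control sets, equal to $1$ on distinct points.
* In the *Euclidean case*, B holds and $\varrho$ is the Euclidean metric.

Put
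$$d_i(z,z')=\Big(\int_X\varrho(z(x),z'(x))^i\,dx\Big)^{1/i}\quad(i=1,2),\qquad d_i(z)=d_i(z,\hat z).$$
The Ekeland distance from $\hat z$ is $\mu(z)=\operatorname{meas}\{x:z(x)\ne\hat z(x)\}$. In both cases $d_1\le Cd_2$ and $d_2^2\le Cd_1\le C'\mu$. In the discrete case $d_1=d_2^2=\mu$.

We measure states by the Euclidean norm and control values by $\varrho$. Then, in both cases and on bounded sets, each datum $F$ and its state derivatives are Lipschitz in all state and control variables. Moreover,

$$|F(\theta_1,\theta_2)-F(\theta_1',\theta_2)-F(\theta_1,\theta_2')+F(\theta_1',\theta_2')|\le C\operatorname{dist}(\theta_1,\theta_1')\operatorname{dist}(\theta_2,\theta_2') \tag{7}$$

for any two disjoint groups $\theta_1,\theta_2$ of these variables. By telescoping, it suffices to check this for two single variables. If one of them is a state, use the Lipschitz property of the derivative. For two controls use B in the Euclidean case and boundedness of $F$ in the discrete case.

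**Wedges.** For $\tau\in I=(-\omega,T)\setminus\{0\}$ define

$$\Gamma_\tau=\{(t,a)\in D:t-a=\tau\},\qquad \Lambda_\tau=\begin{cases}\{\tau\}\times[0,\omega],&\tau>0,\\ [0,T]\times\{-\tau\},&\tau<0.\end{cases}$$

The *wedge* $S_\tau=\Gamma_\tau\cup\Lambda_\tau$ consists of a cohort line and the period or age line through its starting point. Length is measured by $da$ on period lines and by $dt$ on the other lines.

Almost every $(t,a)\in D$ lies on exactly three wedges, with *indices* $t$, $t-a$ and $-a$. Along each line of a wedge, the two other indices move with unit speed. This gives three facts.

* **(F1)** $\int_I\int_{S_\tau}F\,d\tau=3\int_DF$ for integrable $F$.
* **(F2)** For a Borel set $B\subset I$, the points of $S_\tau$ that lie on another wedge with index in $B$ form a set of length at most $4|B|$.
* **(F3)** If $b\ge0$ on $I$, the product of the values of $b$ at any two of the three indices has integral over $D$ at most $(\int_Ib)^2$.

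A *wedge control* $\sigma$ consists of a measurable $u:S_\tau\to U$ and a *side value*, which is $v\in V$ for $\tau>0$ and $w\in W$ for $\tau<0$. A control $z$ restricts to a wedge control $z_\tau$, with side value $v(\tau)$ or $w(-\tau)$. We write

$$|\sigma-\sigma'|_i^i=\varrho(\text{side values})^i+\int_{S_\tau}\varrho(u,u')^i,\qquad |\sigma|_i=|\sigma-\hat z_\tau|_i.$$

By (F1), $\int_I|z_\tau-z'_\tau|_i^i\,d\tau\le3d_i(z,z')^i$.

## 3 Some Basic Estimates

**Truncation.** Fix $R$. By the triangular structure of $h$, equations (4), (5) determine $p,q_1,q_2,\dots$ successively, and these are uniformly bounded when $|y|\le R+1$. Compose the data, in each state coordinate, with a smooth function that is bounded together with its derivatives and equals the identity on a sufficiently large interval.

The resulting *$R$-truncated data* keep the triangular structure, and the bounds of Section 2 hold for all values of the states. Every control then has a unique trajectory on $D$, by successive approximations (cf. [10, Section 3]). Trajectories with $|y|\le R+1$, and their costs, are the same for the original and the truncated data.

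All lemmas and Proposition 1 concern truncated data. Constants $C$ depend only on the data, the reference process and $R$. In the Euclidean case the estimates also hold for controls with values in the convex hulls of $U,V,W$.

If $\pi,\pi'$ solve (4), (5) at time $t$ with inputs $(y,u)$ and $(y',u')$, induction over the components gives

$$|\pi(t,a)-\pi'(t,a)|\le C\int_0^\omega\big(|y-y'|+\varrho(u,u')\big)(t,a')\,da'. \tag{8}$$

**Lemma 1.** *Let $Y$ be bounded and absolutely continuous along characteristics, and let $r\ge0$ on $D$ and $\alpha\ge0$ on $I$ be integrable. Put $\kappa(t)=\alpha(t)+\int_0^\omega|Y(t,a)|\,da$ and $e=\int_Dr+\int_I\alpha$. Suppose that*
$$|\mathcal DY|\le K(|Y|+\kappa(t)+r),\qquad |Y(t,0)|\le K\kappa(t),\qquad |Y(0,a)|\le K\alpha(-a).$$
*Then, with $C$ depending only on $K,T,\omega$,*
$$\int_0^\omega|Y(t,a)|\,da\le Ce,\qquad |Y|\le C\Big(\alpha(\tau)+\int_{\Gamma_\tau}r+e\Big)\ \text{ on }\Gamma_\tau.$$

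**Proof.** Let $\delta(t)=\int_0^\omega|Y(t,a)|\,da$. Integration along the characteristics and then over the cohorts gives $\delta(t)\le Ce+C\int_0^t\delta$. Gronwall's inequality yields the first estimate. Hence $\kappa\le\alpha+Ce$ and $\int_0^T\kappa\le Ce$. Gronwall's inequality on $\Gamma_\tau$ yields the second. Q.E.D.

**Proposition 1.** *For controls $z,z'$ put $b(\tau)=|z_\tau-z'_\tau|_1$ and $\varepsilon=d_1(z,z')$. Their trajectories satisfy*
$$\int_0^\omega|y-y'|(t,a)\,da\le C\varepsilon,\qquad |\pi-\pi'|(t,a)\le C(b(t)+\varepsilon),\qquad |y-y'|(t,a)\le C(b(t-a)+\varepsilon).$$
*In the Euclidean case, in particular, the trajectory is a Lipschitz function of the control in $L_\infty$.*

**Proof.** Use (8), and Lemma 1 with $Y=y-y'$, $\alpha=b$ and $r=\varrho(u,u')$. Q.E.D.

## 4 The Optimality Conditions

As in [10], omitted arguments take their reference values. For $x=(t,a)$ put

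$$H(x,y,p,q,u,v,w)=L+\xi(t,a)f+\int_0^\omega\eta(t,a')g(t,a',a,y,u)\,da'+\zeta(t)h,$$

where $(\xi,\eta,\zeta)$ solves the adjoint system of [10]:

$$\begin{gathered}-\mathcal D\xi=\nabla_yH(x),\qquad \xi(T,a)=\nabla_yl(a),\qquad \xi(t,\omega)=0,\\ \eta=\nabla_pH(x),\qquad \zeta(t)=\xi(t,0)\nabla_q\varphi(t)+\int_0^\omega\nabla_qH(t,a)\,da.\end{gathered} \tag{9}$$

This system has a unique bounded solution [10, Proposition 2]. Indeed, triangularity allows one to eliminate $\zeta$ and then $\eta$, which leaves a backward linear Volterra equation for $\xi$. We write

$$\Delta H(x,u)=H(x,u)-H(x),$$
$$H_b(t,v)=\xi(t,0)\varphi(t,v)+\int_0^\omega L(t,a,v)\,da,\qquad H_0(a,w)=\xi(0,a)y^0(a,w)+\int_0^TL(t,a,w)\,dt.$$

### 4.1 The wedge problem

Let $\sigma$ be a wedge control on $S_\tau$. If $\tau>0$, let $\Pi=(P(\cdot),Q)$ solve (4), (5) at time $\tau$ with the inputs $\hat y(\tau,\cdot)$ and $u|_{\Lambda_\tau}$. On $\Gamma_\tau$ consider the ordinary differential equation

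$$\dot Y=f(t,t-\tau,Y,\hat p,\hat q,u),\qquad \begin{cases}Y(\tau)=\varphi(\tau,Q,v),&\tau>0,\\ Y(0)=y^0(-\tau,w),&\tau<0.\end{cases}$$

We call $\sigma$ *feasible* if $Y$ exists on all of $\Gamma_\tau$. Its cost is

$$\Phi_\tau(\sigma)=\int_{\Gamma_\tau}[H-\xi f](x,Y,u)+l(T-\tau,Y(T))+\begin{cases}\int_{\Lambda_\tau}[L+\xi f](x,P,Q,u,v),&\tau>0,\\[2pt] \int_{\Lambda_\tau}H(x,u,w),&\tau<0.\end{cases}$$

Here and below, terms with $l$ are present only if the cohort reaches time $T$, that is, if $\tau>T-\omega$. Put $E_\tau(\sigma)=\Phi_\tau(\sigma)-\Phi_\tau(\hat z_\tau)$. Truncation does not change $E_\tau(\sigma)$ as long as $|Y|\le R+1$.

**Theorem 1 (Increment formula).** *In either case of Section 2, for every $R$ there are $C,\varepsilon_0>0$ with the following property. If $z\in\mathcal Z_R$ and $d_1(z)\le\varepsilon_0$, then almost every $z_\tau$ is feasible and*

$$\Big|J(z)-J(\hat z)-\int_IE_\tau(z_\tau)\,d\tau+2\int_D\Delta H(x,u(x))\,dx\Big|\le C\,d_1(z)^2. \tag{10}$$

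For $c\ge0$ we introduce the *wedge condition*

**(W$_c$)** For a.e. $\tau\in I$, every feasible wedge control satisfies $E_\tau(\sigma)\ge c|\sigma|_2^2$.

**Theorem 2 (Wedge principle).** *In either case of Section 2 and for every $c\ge0$, the following are equivalent.*

*(a) Condition* (W$_c$) *holds.*

*(b) For every $R$ there are $C,\varepsilon_0>0$ such that*
$$J(z)-J(\hat z)\ge c\,d_2(z)^2-C\,d_1(z)d_2(z)\qquad\text{for all }z\in\mathcal Z_R\text{ with }d_1(z)\le\varepsilon_0.$$

*(c) For every $R$,*
$$\liminf_{z\in\mathcal Z_R,\ 0<\mu(z)\to0}\frac{J(z)-J(\hat z)-c\,d_2(z)^2}{\mu(z)}\ge0.$$

For $c=0$, statement (c) is what we call *stationarity*. Under A alone it is thus equivalent to (W$_0$), and also to $J(z)-J(\hat z)\ge-C\mu(z)^{3/2}$ near $\hat z$ in each $\mathcal Z_R$. The exponent $3/2$ is sharp (Section 8).

**Corollary 1.** *Under A, every optimal control satisfies* (W$_0$). *Condition* (W$_0$) *implies $\Delta H(x,u)\ge0$ for a.e. $x\in D$ and all $u\in U$. If $V,W$ are convex and the data are differentiable in $(v,w)$, it also implies, for a.e. $t$ and $a$,*
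$$\nabla_vH_b(t)(v-\hat v(t))\ge0\quad(v\in V),\qquad \nabla_wH_0(a)(w-\hat w(a))\ge0\quad(w\in W).$$

These three inequalities are the conclusion of [10, Theorem 2].

### 4.2 Quadratic growth

Consider the Euclidean case. For a bounded direction $k=(k_u,k_v,k_w)$, let $(\bar y,\bar p,\bar q)$ solve the linearization of (3)–(6) at the reference process with input $k$. Define

$$\begin{aligned}2\Omega(k)={}&\int_D\nabla^2H(x)[\bar y,\bar p,\bar q,k_u,k_v,k_w]^2\,dx+\int_0^\omega\nabla^2l(a)[\bar y(T,a)]^2\,da\\&+\int_0^T\xi(t,0)\nabla^2\varphi(t)[\bar q,k_v]^2\,dt+\int_0^\omega\xi(0,a)\nabla^2y^0(a)[k_w]^2\,da.\end{aligned}$$

By Lemma 1, the estimates of Proposition 1 hold for the linearized system, with $b(\tau)=|k_\tau|_1$ and $\varepsilon=\|k\|_1$, the norms now being those of $k$ itself. Since $\|b\|_2\le C\|k\|_2$, the form $\Omega$ extends to a bounded quadratic form on $L_2(X)$.

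Let $\lambda(x)$ equal $\nabla_uH$, $\nabla_vH_b$ and $\nabla_wH_0$ on the three parts of $X$. For $s>0$ put

$$\gamma_s(x,k)=\begin{cases}\lambda(x)k/s,&\hat z(x)+sk\in Z_x,\\+\infty,&\text{otherwise},\end{cases}\qquad\quad \gamma_0(x,k)=\liminf_{s\downarrow0,\ k'\to k}\gamma_s(x,k').$$

We shall see that (W$_0$) implies $\gamma_0(x,k)\ge-C|k|^2$. The following condition is then meaningful.

**(S$_c$)** $\ \Omega(k)+\int_X\gamma_0(x,k(x))\,dx\ge c\|k\|_2^2$ for all $k\in L_2(X)$.

Under (W$_0$), if the control sets are convex polytopes, then $\gamma_0(x,\cdot)$ is the indicator function of the cone of tangent vectors $k$ with $\lambda(x)k=0$. So (S$_c$) is the usual inequality on the critical cone. For finite control sets, (S$_c$) holds automatically.

The growth property to be characterized is

**(G$_c$)** For every $R$, $\displaystyle\ \liminf_{z\in\mathcal Z_R,\ 0<d_1(z)\to0}\frac{J(z)-J(\hat z)}{\|z-\hat z\|_2^2}\ge c$.

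**Theorem 3 (Characterization of quadratic growth).** *Suppose B, let $\varrho$ be Euclidean, and let $c\ge0$. Then* (W$_c$) *and* (S$_c$) *together imply* (G$_c$). *Conversely,* (G$_c$) *implies* (W$_c$), *and it implies* (S$_c$) *if $U,V,W$ are semialgebraic.*

Thus, for semialgebraic sets, (W$_0$) and (S$_0$) are necessary for an $L_1$-local minimum. The same conditions with some $c>0$ are necessary and sufficient for quadratic growth. The best growth constant is the smaller of the best constants in the two conditions.

## 5 Proof of the Increment Formula

We use $R$-truncated data and introduce the excess functions

$$\begin{aligned}\mathcal E(x;\delta y,\delta\pi,u,v,w)&=H(x,\hat y+\delta y,\hat\pi+\delta\pi,u,v,w)-H(x)-\nabla_yH(x)\delta y-\nabla_\pi H(x)\delta\pi,\\ \mathcal E_l(a;\delta y)&=l(a,\hat y(T,a)+\delta y)-l(a)-\nabla_yl(a)\delta y,\\ \mathcal E_b(t;\delta q,v)&=\xi(t,0)[\varphi(t,\hat q+\delta q,v)-\varphi(t)-\nabla_q\varphi(t)\delta q],\\ \mathcal E_0(a;w)&=\xi(0,a)[y^0(a,w)-y^0(a)].\end{aligned}$$

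The prefix $\delta$ on a state denotes its deviation from the reference state. The gradient of each excess function in its state arguments satisfies

$$|\nabla_{\text{states}}\mathcal E|\le C\cdot(\text{distance of all its arguments from the reference values}). \tag{11}$$

**Lemma 2.** *For every control and every wedge control,*

$$J(z)-J(\hat z)=\int_D\mathcal E(x;\delta y,\delta\pi,u,v,w)+\int_0^\omega\big[\mathcal E_l(a;\delta y(T,a))+\mathcal E_0(a;w)\big]+\int_0^T\mathcal E_b(t;\delta q,v), \tag{12}$$

$$\begin{aligned}E_\tau(\sigma)={}&\int_{\Gamma_\tau}\mathcal E(x;\delta Y,0,u,\hat v,\hat w)+\mathcal E_l(T-\tau;\delta Y(T))\\&+\begin{cases}\int_{\Lambda_\tau}\mathcal E(x;0,\delta\Pi,u,v,\hat w)+\mathcal E_b(\tau;\delta Q,v),&\tau>0,\\[2pt]\int_{\Lambda_\tau}\mathcal E(x;0,0,u,\hat v,w)+\mathcal E_0(-\tau;w),&\tau<0.\end{cases}\end{aligned} \tag{13}$$

**Proof.** By (3)–(5) and Fubini's theorem, the increment of $\int_DL$ equals the increment of $\int_DH$ minus
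$$\int_D\xi\,\mathcal D\delta y+\int_D\eta\,\delta p+\int_0^T\zeta\,\delta q.$$
Integrate the first term by parts along the characteristics and substitute (9) and (6). This gives (12).

On $\Gamma_\tau$ we have
$$\frac d{dt}(\xi\,\delta Y)=-\nabla_yH(x)\delta Y+\xi\,[f(x,Y,u)-f(x)].$$
By the end conditions for $\xi$, the increment of the first two terms of $\Phi_\tau$ equals the first line of (13) plus the value of $\xi\,\delta Y$ at the start of $\Gamma_\tau$. For $\tau<0$ this value is $\mathcal E_0$, and (13) follows.

For $\tau>0$, the increment of $\int_{\Lambda_\tau}(L+\xi f)$ is that of $\int_{\Lambda_\tau}H$ minus $\int_{\Lambda_\tau}\eta\,\delta P+\zeta(\tau)\delta Q$. By (9) it equals $\int_{\Lambda_\tau}\mathcal E-\xi(\tau,0)\nabla_q\varphi(\tau)\delta Q$. The last term and the starting value of $\xi\,\delta Y$ add up to $\mathcal E_b$. Q.E.D.

By (8) and Gronwall's inequality, the states of two wedge controls satisfy

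$$\sup|Y-Y'|+\sup|\Pi-\Pi'|\le C|\sigma-\sigma'|_1. \tag{14}$$

**Proof of Theorem 1.** Let $z$ be any control, $\varepsilon=d_1(z)$ and $b(\tau)=|z_\tau|_1$. Define $y^*$ and $\pi^*$ on $D$ as follows: $y^*$ on $\Gamma_\tau$, and $\pi^*$ on $\Lambda_\tau$ for $\tau>0$, are the states of the wedge control $z_\tau$. We first show that

$$\|y-y^*\|_\infty+\|\pi-\pi^*\|_\infty\le C\varepsilon. \tag{15}$$

The functions $\pi$ and $\pi^*$ solve (4), (5) with the same control and with the inputs $y$ and $\hat y$. So their estimate follows from (8) and Proposition 1. Consequently $y$ and $y^*$ differ by at most $C\varepsilon$ at the start of each cohort. Their differential equations differ only in that one contains $\pi$ and the other $\hat\pi$, and
$$\int_{\Gamma_\tau}|\pi-\hat\pi|\le C\int_0^T(b(t)+\varepsilon)\,dt\le C\varepsilon.$$
Gronwall's inequality proves (15).

Now replace $(y,\pi)$ by $(y^*,\pi^*)$ in the right-hand side of (12). By Proposition 1 and (15), the bound (11) has integral $O(\varepsilon)$ along the segment joining these states. The replacement therefore changes (12) by $O(\varepsilon^2)$.

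Fix $x=(t,a)$ and the value $u(x)$. Regard $\mathcal E$ as a function $F$ of the three groups
$$\theta_1=\delta y^*,\qquad\theta_2=(\delta\pi^*,v),\qquad\theta_3=w,$$
and denote their reference values by $0$. By (14), their distances from these values are at most $Cb(t-a)$, $Cb(t)$ and $b(-a)$, respectively. Two applications of (7) give

$$\begin{aligned}&|F(\theta_1,\theta_2,\theta_3)-F(\theta_1,0,0)-F(0,\theta_2,0)-F(0,0,\theta_3)+2F(0,0,0)|\\&\qquad\le C\,[\,b(t-a)b(t)+b(t-a)b(-a)+b(t)b(-a)\,].\end{aligned}$$

By (F3), the right-hand side has integral $O(\varepsilon^2)$. Moreover, $F(0,0,0)=\Delta H(x,u(x))$. By (13), the integrals of the three terms containing a single group, together with those of $\mathcal E_l,\mathcal E_b,\mathcal E_0$, add up to $\int_IE_\tau(z_\tau)\,d\tau$.

This proves (10) for the truncated data and all controls. If $z\in\mathcal Z_R$ and $\varepsilon$ is small, then $|y^*|\le R+1$ by (15), so the truncation is inactive. Q.E.D.

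## 6 Proof of the Wedge Principle

Put $N_\tau(\sigma)=E_\tau(\sigma)-\int_{S_\tau}\Delta H(x,u)$. By (F1), formula (10) reads

$$J(z)-J(\hat z)=\int_D\Delta H(x,u(x))\,dx+\int_IN_\tau(z_\tau)\,d\tau+O(d_1(z)^2). \tag{16}$$

**Lemma 3.** *If $\sigma,\sigma'$ have the same side value, then*
$$|N_\tau(\sigma)-N_\tau(\sigma')|\le C(|\sigma|_1+|\sigma'|_1)\,|\sigma-\sigma'|_1.$$
*In particular, $|N_\tau(\sigma)|\le C|\sigma|_1^2$ if $\sigma$ has the reference side value.*

**Proof.** By (13), each integrand in $N_\tau$ has the form $G(\theta,u)=\mathcal E-\Delta H(x,u)$, where $\theta$ is $\delta Y$, $(\delta\Pi,v)$ or $w$. By (14), $\theta$ is within $C|\sigma|_1$ of its reference value. Hence (7) gives
$$|G(\theta,u)-G(\theta,u')|\le C|\sigma|_1\,\varrho(u,u').$$
The groups $\theta$ and $\theta'$ differ only in their states. By (11) and (14),
$$|G(\theta,u')-G(\theta',u')|\le C\big(|\sigma|_1+|\sigma'|_1+\varrho(u',\hat u)\big)|\sigma-\sigma'|_1.$$
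Integrate both inequalities over $S_\tau$. The terms $\mathcal E_l$ and $\mathcal E_b$ are estimated by (11) and (14) in the same way, and $\mathcal E_0$ does not change. Q.E.D.

**Proof of (a)⇒(b).** Let $z\in\mathcal Z_R$, $\varepsilon=d_1(z)$ and $b(\tau)=|z_\tau|_1$. Assign each point of $D$ to the one of its three wedges with the largest value of $b$, taking the largest index in case of a tie. Let $\sigma_\tau$ have the side value of $z_\tau$, and let it equal $u$ at the points assigned to $S_\tau$ and $\hat u$ at the other points of $S_\tau$. Since almost every point is assigned exactly once,

$$\int_I\int_{S_\tau}\Delta H(x,u_{\sigma_\tau})\,d\tau=\int_D\Delta H(x,u),\qquad \int_I|\sigma_\tau|_2^2\,d\tau=d_2(z)^2. \tag{17}$$

Put $m(\tau)=|z_\tau-\sigma_\tau|_1$. Both $m(\tau)$ and $|\sigma_\tau|_1$ are at most $b(\tau)$.

Suppose $b(\tau)>0$. A point of $S_\tau$ assigned elsewhere lies on another wedge with index in $\{b\ge b(\tau)\}$. This set has measure at most $3\varepsilon/b(\tau)$. By (F2), such points have total length at most $12\varepsilon/b(\tau)$. Therefore

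$$m(\tau)\le\min\{b(\tau),\,C\varepsilon/b(\tau)\}\le C\sqrt\varepsilon,\qquad m(\tau)\le|z_\tau|_2\sqrt{12\varepsilon/b(\tau)}.$$

By the first bound, (14) and (15), the state of $\sigma_\tau$ is bounded by $R+1$ when $\varepsilon$ is small. Hence (W$_c$) applies to $\sigma_\tau$. The second bound and the Cauchy–Schwarz inequality give

$$\int_Ibm\le\sqrt{12\varepsilon}\int_Ib(\tau)^{1/2}|z_\tau|_2\,d\tau\le C\varepsilon\,d_2(z).$$

By Lemma 3 and (W$_c$),
$$N_\tau(z_\tau)\ge c|\sigma_\tau|_2^2-\int_{S_\tau}\Delta H(x,u_{\sigma_\tau})-Cb(\tau)m(\tau).$$
Integrate in $\tau$ and use (16), (17) and $\varepsilon\le Cd_2(z)$. This proves (b).

**Proof of (b)⇒(c).** We have $d_1d_2\le C\mu^{3/2}$.

**Proof of (c)⇒(a).** Parametrize both lines of $S_\tau$ by age if $\tau>0$, and by time if $\tau<0$. A side value and two $U$-valued functions on $[0,\omega]$, respectively $[0,T]$, then define a wedge control for every $\tau$ of the given sign. Choose a countable family of such triples that is dense for convergence in measure. Denote the resulting wedge controls by $\sigma^j_\tau$.

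Let $\sigma$ be feasible on $S_\tau$ with $E_\tau(\sigma)<c|\sigma|_2^2$, and truncate at an integer $R>\sup|Y|$. Choose members of the family converging to $\sigma$ almost everywhere and in the side value. By dominated convergence and Gronwall's inequality, their states $\Pi$ converge pointwise, their states $Y$ converge uniformly, and their costs converge. By Fatou's lemma, $|\cdot|_2^2$ is lower semicontinuous along this sequence. So some $\sigma_\tau^j$ satisfies the same strict inequality and has its state $Y$ bounded by $R$.

Suppose that (a) fails. By countability there are $j$, $R$, $\kappa>0$ and a Borel set $A\subset I$ of positive measure such that
$$E_\tau(\sigma^j_\tau)\le c|\sigma_\tau^j|_2^2-\kappa,\qquad \sup|Y|\le R\qquad(\tau\in A).$$

Take $B\subset A$ of small measure $s>0$ and define a control $z$ as follows. For $\tau\in B$, use the side value of $\sigma^j_\tau$, and use the values of $\sigma^j_\tau$ at those points of $S_\tau$ that have no other index in $B$. Everywhere else use $\hat z$. Then $\mu(z)\le Cs$, and (F2) gives

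$$|z_\tau-\sigma_\tau^j|_1\le Cs\quad(\tau\in B),\qquad |z_\tau|_1\le Cs\quad(\tau\notin B).$$

By (14) and (15), $z\in\mathcal Z_{R+1}$ for small $s$. By Lemma 3, $N_\tau(z_\tau)=N_\tau(\sigma^j_\tau)+O(s)$ on $B$, and $N_\tau(z_\tau)=O(s^2)$ off $B$. Again by (F2),

$$\int_D\Delta H(x,u)=\int_B\int_{S_\tau}\Delta H(x,u_{\sigma^j_\tau})\,d\tau+O(s^2),\qquad d_2(z)^2=\int_B|\sigma^j_\tau|_2^2\,d\tau+O(s^2).$$

Now (16) yields
$$J(z)-J(\hat z)-c\,d_2(z)^2\le-\kappa s+O(s^2).$$
For small $s$ this is negative, so $0<\mu(z)\le Cs$. This contradicts (c) and completes the proof of Theorem 2. Q.E.D.

**Proof of Corollary 1.** An optimal control satisfies (c) with $c=0$, hence (W$_0$).

Assume (W$_0$). For $\tau>0$, change $\hat z_\tau$ to a constant $u$ on an interval of length $s$ in $\Lambda_\tau$. By (14) this is feasible for small $s$. By Lemma 3, the integral of $\Delta H(x,u)$ over the interval is at least $-Cs^2$. Apply Lebesgue's differentiation theorem for $u$ in a countable dense subset of $U$, and then continuity in $u$. This gives $\Delta H\ge0$.

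Next change only the side value, to some $v$ near $\hat v(\tau)$. Then $\delta\Pi=0$ and $\sup|\delta Y|\le C|\varphi(\tau,v)-\varphi(\tau)|$, so the wedge control is feasible. By (13) and (11),

$$0\le E_\tau(\sigma)\le H_b(\tau,v)-H_b(\tau)+C|\varphi(\tau,v)-\varphi(\tau)|^2. \tag{18}$$

Differentiation along segments in $V$ gives the inequality for $v$. The argument for $w$ is the same, with $H_0$ and $y^0$. Q.E.D.

## 7 Proof of the Characterization of Growth

We work in the Euclidean case, with $R$-truncated data.

**Lemma 4.** *(i) For every $M$, uniformly over all $k$ such that $\|k\|_\infty\le M$ and $\hat z+sk$ is a control,*
$$J(\hat z+sk)-J(\hat z)=s\int_X\lambda k+s^2\Omega(k)+o(s^2).$$

*(ii) If $\hat z+k^1$, $\hat z+k^2$ and $\hat z+k^1+k^2$ are controls, then*
$$|J(\hat z+k^1+k^2)-J(\hat z+k^1)-J(\hat z+k^2)+J(\hat z)|\le C\|k^1\|_\infty\|k^2\|_1.$$

**Proof.** (i) By Proposition 1 the increments of the states are $O(s)$ in $L_\infty$. They therefore satisfy the linearized system with input $sk$, up to sources that are $O(s^2)$ in $L_\infty$. By Lemma 1 they equal $s(\bar y,\bar p,\bar q)+O(s^2)$.

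Insert this in (12) and use Taylor's formula. The remaining error is at most $Cs^2$ times the integral of the oscillation of the second derivatives over a ball of radius $Cs$ around the reference point, with $C$ depending on $M$. This integral tends to zero by dominated convergence.

(ii) For $\theta\in[0,1]$ put $z_\theta=\hat z+\theta k^1$ and $z'_\theta=z_\theta+k^2$. Their values lie in the convex hulls of the control sets. As in (i), their trajectories are differentiable in $\theta$ in $L_\infty$. The derivatives solve the corresponding linearized systems with input $k^1$ and are bounded by $C\|k^1\|_\infty$.

Put $\varepsilon=\|k^2\|_1$ and $b(\tau)=|(z'_\theta)_\tau-(z_\theta)_\tau|_1$. Let $\Delta(t,a)$ be the sum of the distances between the values of $y,\pi,u$ in the two processes. By Proposition 1,
$$\int_0^\omega\Delta(t,a)\,da\le C(b(t)+\varepsilon).$$
The coefficients in the two linearizations of $f,g,h$ differ by at most $C\Delta$. Those of $\varphi$ differ by at most $C(b(t)+\varepsilon)$, and those of $y^0$ by at most $Cb(-a)$.

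Let $(Y,\Pi)$ be the difference of the two derivatives, and put
$$\alpha=\|k^1\|_\infty(b+\varepsilon),\qquad r=\|k^1\|_\infty\Delta.$$
As in (8), $|\Pi(t,a)|\le C(\alpha(t)+\int_0^\omega|Y(t,a')|\,da')$, and $Y$ satisfies the hypotheses of Lemma 1. Hence the $L_1$-norms of $Y$, $Y(T,\cdot)$ and $\Pi$ are at most $C\|k^1\|_\infty\varepsilon$.

The gradients of $L$ and $l$ along the two processes differ by $O(\varepsilon)$ in $L_1$. It follows that
$$\Big|\frac d{d\theta}\big(J(z'_\theta)-J(z_\theta)\big)\Big|\le C\|k^1\|_\infty\varepsilon.$$
Integration in $\theta$ proves (ii). Q.E.D.

Condition (G$_c$) implies statement (c) of Theorem 2, because $d_1+d_2^2\le C\mu$. So it implies (W$_c$). We may therefore assume (W$_c$) in both directions of Theorem 3.

**Regularization of the curvature term.** There is $C_0$ such that

$$\lambda(x)(z-\hat z(x))\ge-C_0|z-\hat z(x)|^2\qquad\text{for a.e. }x\text{ and all }z\in Z_x.$$

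For $z$ within a fixed small distance of $\hat z(x)$, this follows from Taylor's formula, the inequality $\Delta H\ge0$, and (18) with its analogue for $w$. For the other $z$ it follows from the boundedness of $\lambda$.

Hence $\psi_s=\gamma_s+C_0|k|^2$ is nonnegative for $s\ge0$. It is lower semicontinuous in $k$ and vanishes at $k=0$. Consider its Moreau envelopes

$$\psi_s^\nu(x,k)=\min_{k'}\{\psi_s(x,k')+\nu|k-k'|^2\},\qquad\nu\ge1.$$

Comparison with $k'=0$ shows that $0\le\psi^\nu_s\le\nu|k|^2$ and that every minimizer satisfies $|k'|\le2|k|$. For fixed $\nu$ the envelopes are therefore equi-Lipschitz on bounded sets of $k$. The boundedness of the minimizers and the definition of $\gamma_0$ give

$$\liminf_{s\downarrow0}\psi_s^\nu(x,k)=\psi_0^\nu(x,k). \tag{19}$$

If $Z_x$ is semialgebraic, then $s\mapsto\psi^\nu_s(x,k)$ is semialgebraic by the Tarski–Seidenberg theorem. A bounded semialgebraic function on $(0,1)$ has a limit at $0$, by the monotonicity theorem [9, Chapter 3]. In that case the lower limit in (19) is a limit.

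For $s>0$ the envelope is measurable in $x$ and continuous in $(s,k)$. By (19), $\psi_0^\nu$ is measurable in $x$ as well, and so $\psi_0=\sup_\nu\psi_0^\nu$ is a normal integrand. Attained minima of normal integrands admit measurable minimizers [14, Theorem 14.37].

Put $\Theta(k)=\Omega(k)-(C_0+c)\|k\|_2^2$ and
$$\Psi_s(k)=\Theta(k)+\int_X\psi_s(x,k(x))\,dx,\qquad \Psi_s^\nu(k)=\Theta(k)+\int_X\psi^\nu_s(x,k(x))\,dx.$$
Then $\Psi^\nu_s\le\Psi_s$, and (S$_c$) says that $\Psi_0\ge0$. Lemma 4(i) becomes

$$s^{-2}\big(J(\hat z+sk)-J(\hat z)\big)-c\|k\|_2^2=\Psi_s(k)+o(1), \tag{20}$$

uniformly over $\|k\|_\infty\le M$ such that $\hat z+sk$ is a control.

Given $k\in L_2$ and $s\ge0$, let $k'$ be a measurable minimizer in $\psi^\nu_s(x,k(x))$. Since $\Theta$ is a bounded quadratic form and $|k'|\le2|k|$,
$$|\Theta(k)-\Theta(k')|\le C\|k-k'\|_2\|k\|_2\le\nu\|k-k'\|_2^2+C_1\nu^{-1}\|k\|_2^2.$$
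Consequently, with $C_1$ independent of $s$ and $\nu$,

$$\Psi_s^\nu(k)\ge\Psi_s(k')-C_1\nu^{-1}\|k\|_2^2. \tag{21}$$

**Necessity of (S$_c$).** Assume (G$_c$) and let the control sets be semialgebraic. Fix a bounded $k$ and $\nu$, and let $k'_s$ be the minimizer in (21). Then $\hat z+sk'_s$ is a control and $\|k_s'\|_\infty\le2\|k\|_\infty$. By Proposition 1 this control belongs to $\mathcal Z_{R+1}$ for small $s$.

By (G$_c$) and (20), $\liminf_{s\downarrow0}\Psi_s(k'_s)\ge0$. Passing to the limit in (21) by dominated convergence, we obtain
$$\Psi_0(k)\ge\Psi_0^\nu(k)\ge-C_1\nu^{-1}\|k\|_2^2.$$
Letting $\nu\to\infty$ gives $\Psi_0(k)\ge0$. For general $k\in L_2$, apply this to $k\mathbf 1_{\{|k|\le M\}}$ and let $M\to\infty$, using $\psi_0\ge0=\psi_0(x,0)$ and the continuity of $\Theta$.

**Sufficiency: small variations.** Assume (W$_c$) and (S$_c$), with arbitrary compact control sets. By (21) with $s=0$, we have $\Psi_0^\nu(k)\ge-C_1\nu^{-1}\|k\|_2^2$. By (19), the equi-Lipschitz property and dominated convergence,
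$$\int_X\sup_{|k|\le M}\big(\psi_0^\nu(x,k)-\psi_s^\nu(x,k)\big)^+dx\to0\qquad(s\downarrow0).$$
Use $\Psi_s\ge\Psi_s^\nu$ in (20), let $s\downarrow0$, and then let $\nu\to\infty$. For every $M$ we get

$$J(\hat z+sk)-J(\hat z)\ge c\,s^2\|k\|_2^2-o(s^2), \tag{22}$$

uniformly over $\|k\|_\infty\le M$ such that $\hat z+sk$ is a control.

**Sufficiency: general variations.** Let $z=\hat z+k\in\mathcal Z_R$ and $s=\|k\|_2>0$. Note that $s\to0$ as $d_1(z)\to0$. Fix an integer $n\ge2$. The sets
$$\{n^js<|k|\le n^{j+1}s\},\qquad j=0,\dots,n-1,$$
are disjoint, so the integral of $|k|^2$ over one of them is at most $s^2/n$. For this $j$ put
$$k^1=k\mathbf 1_{\{|k|\le n^js\}},\qquad k^2=k-k^1.$$
Both $\hat z+k^1$ and $\hat z+k^2$ are controls, and $\|k^1\|_2^2+\|k^2\|_2^2=s^2$. Moreover,

$$\|k^1\|_\infty\le n^js,\qquad \|k^2\|_1\le\frac{s^2/n}{n^js}+\frac{s^2}{n^{j+1}s}=\frac{2s}{n^{j+1}}.$$

Thus both $\|k^1\|_\infty\|k^2\|_1$ and $\|k^2\|_1\|k^2\|_2$ are at most $2s^2/n$.

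The control $\hat z+k^2$ is within $n^ns$ of $z$ in $L_\infty$. By Proposition 1 it belongs to $\mathcal Z_{R+1}$ for small $s$. Apply Lemma 4(ii), then (22) to $k^1/s$ with $M=n^n$, and Theorem 2(b) to $\hat z+k^2$. This gives

$$J(z)-J(\hat z)\ge c\|k^1\|_2^2+c\|k^2\|_2^2-\frac Cn s^2-o(s^2)=\Big(c-\frac Cn-o(1)\Big)s^2,$$

where $C$ does not depend on $n$. Let $s\to0$ and then $n\to\infty$. This proves (G$_c$) and completes the proof of Theorem 3. Q.E.D.

## 8 Some Applications

**1. The whole wedge is needed.** Consider problem (1) with $\beta\ge0$, $q=\int_0^1u\,da$ and $\hat z=0$. The adjoint variables and $\lambda$ vanish, and $\Omega(k)=\|k\|_2^2$. So (S$_c$) holds for every $c\le1$. For $\tau<0$ we have $E_\tau(\sigma)=|\sigma|_2^2$. For $\tau>0$ put $A=\int_{\Lambda_\tau}u^2$ and $B=\int_{\Gamma_\tau}u^2$. Then

$$E_\tau(\sigma)=A+v^2+B-\beta Q^2v^2B,\qquad |\sigma|_2^2=A+v^2+B.$$

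Since $Q^2\le A$ and $A,v,B\in[0,1]$, the inequality of arithmetic and geometric means gives $A+v^2+B\ge3Q^2v^2B$. Equality is approached for $u=v=1$ as $\tau\downarrow0$. Hence (W$_c$) holds exactly when $c\le1-\beta/3$.

For $\beta<3$, Theorem 3 shows that zero is a strict $L_1$-local minimizer with best growth constant $1-\beta/3$. For $\beta>3$, Theorem 2 shows that it is not even stationary. Yet, for every $\beta$, we have $E_\tau(\sigma)=|\sigma|_2^2$ as soon as one of $v$, $u|_{\Lambda_\tau}$, $u|_{\Gamma_\tau}$ is left at zero. So the failure is detected neither by the Hamiltonians, nor by the second variation, nor by varying only two of these three components.

**2. The exponent 3/2 is sharp.** Let $T=\omega=1$, $U=\{0,1\}$ and $\hat u=0$. Take zero side conditions and
$$\mathcal Dy=u,\qquad q=\int_0^1u\,da,\qquad L=4|a-\tfrac12|\,u-q^2-2yu.$$
The adjoint variables vanish. If $u=1$ exactly on a set $F$ of ages along a cohort or period line, that line contributes
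$$4\int_F|a-\tfrac12|\,da-|F|^2$$
to $E_\tau$. This is nonnegative, since for given $|F|$ the integral is smallest for an interval centred at $\frac12$. Age lines also contribute nonnegative amounts. Thus (W$_0$) holds.

Now let $u$ be the indicator function of a square of side $s$ centred at $(\frac12,\frac12)$. The three terms of $L$ integrate to $s^3$, $-s^3$ and $-\int_{-s}^s(s-|\tau|)^2d\tau$. Therefore
$$J(u)-J(0)=-\tfrac23s^3=-\tfrac23\,\mu(u)^{3/2}.$$
The remainder in Theorem 2(b) cannot be replaced by $o(d_1d_2)$, and (W$_0$) alone does not imply local optimality.

**3. Vintage capital with economies of scale.** Consider the following variant of the capital accumulation model in [10], with compact scalar control sets and data satisfying A:

$$\mathcal Dy=-\delta(a)y+u,\qquad y(t,0)=v(t),\qquad q_1=\int_0^\omega m(t,a)y\,da,\qquad q_2=\int_0^\omega u\,da.$$

The initial stock is fixed, and the cost is
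$$\int_0^T\Big[-\rho(q_1)+c_0(v)+c_1(q_2)+\int_0^\omega c_2(a,u)\,da\Big]dt,$$
where $\rho$ is the revenue and $c_0,c_1,c_2$ are investment costs, not necessarily convex.

Here $H$ is affine in $y$, with a slope independent of the controls. So the cohort and age integrals in (13) reduce to integrals of $\Delta H$. Condition (W$_0$) implies, for a.e. $t$, that $\hat v(t)$ globally minimizes $c_0(v)+\xi(t,0)v$, and that $\hat u(t,\cdot)$ globally minimizes

$$\int_0^\omega\big[c_2(a,u(a))+\xi(t,a)u(a)\big]\,da+c_1\Big(\int_0^\omega u(a)\,da\Big).$$

Conversely, the second property gives $\Delta H\ge0$, as in the proof of Corollary 1, so the two properties imply (W$_0$). By Theorem 2 they are equivalent to stationarity. The maximum principle of [10] sees only the linearization of $c_1$. It gives the same condition on $\hat u$ when $c_1$ is convex, but in general a weaker one when $c_1$ is concave.
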